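# Online Rounding for Clustering with Moving Costs: An $O(\log^2\Delta)$ Loss on Every Metric of Aspect Ratio $\Delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online conversion of a moving *fractional* placement of $k$ facilities into a random placement of exactly $k$ facilities. The conversion must preserve both the connection cost of every client and the total moving cost. It can be done with constant loss on hierarchically separated trees, so tree embeddings give a loss of $O(\log n)$ on $n$-point metrics. We present a rounding scheme that loses $O(\log^2\Delta)$ on every metric of aspect ratio $\Delta$, *independently of $n$ and $k$*. The guarantees hold in expectation, against an oblivious adversary, from an integral starting placement. On constant-degree expanders, where every tree embedding has distortion $\Omega(\log n)$, our loss is $O((\log\log n)^2)$. It also follows that the fractional and randomized competitive ratios of the $k$-server problem are within a factor $O(\log^2\Delta)$ of each other.

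## 1 Introduction

When clients change over time, a good placement of facilities has to change with them, and relocation is costly. Christou, Skoulakis and Cevher [7] study the following model of this trade-off.

**Problem 1** (*Online $k$-Clustering with Moving Costs*). *Fix an $n$-point metric $(V,d)$ and $\gamma\ge0$. In round $t$ the learner opens a set $F_t$ of $k$ facilities and then sees clients $R_t\subseteq V$. It pays $C_{R_t}(F_t)+\gamma M(F_{t-1},F_t)$. Here $C_R(F)=\sum_{j\in R}d(j,F)$, and $M(F,F')$ is the cost of a cheapest perfect matching between $F$ and $F'$.*

Their algorithm embeds the metric into a hierarchically separated tree (HST), learns a fractional placement there, and rounds it without looking at the clients. Learning and rounding lose only constant factors, so the $O(\log n)$ in their regret guarantee comes from the embedding.

The fractional problem is convex on every metric, so the essential use of the tree is in the rounding. The same is true of the fractional approach to the $k$-server problem [2, 5]. We therefore isolate this step.

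**Problem 2** (*Online Rounding*). *Fractional placements $y^1,y^2,\dots$ arrive online. After seeing $y^t$, output $F_t\subseteq V$ with $|F_t|=k$. Each client's expected connection cost, and the expected total moving cost, should be within a small factor (the* loss*) of their fractional values.*

Tree embeddings [10] solve Problem 2 with loss $O(\log n)$. If nonzero distances lie in $[1,\Delta]$, treating the metric as uniform gives loss $O(\Delta)$. On a constant-degree expander both bounds are $\Theta(\log n)$, and no tree embedding does better [3].

**Q.** *Can online rounding with exactly $k$ facilities beat the distortion of tree embeddings?*

**Our Contribution and Techniques.** We answer (**Q**) positively with a scheme of loss $O(\log^2\Delta)$ against oblivious adversaries. This improves the $O(\Delta)$ bound exponentially. It improves the $O(\log n)$ bound whenever $\log\Delta=o(\sqrt{\log n})$. On unweighted graphs of polylogarithmic diameter, such as expanders and hypercubes, the loss is $O((\log\log n)^2)$.

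Both of our main steps use the fact that a correction of relative size $1/\Delta$ may be carried across the whole metric at no asymptotic cost.

1. We make all fractional masses multiples of $1/m$, with $m=O(\Delta^3)$, at constant loss. To do so we represent the *missing* facility mass by independent particles.
2. We build an HST only on recently used vertices, and stop partitioning wherever more than $\mathrm{poly}(\Delta)$ of them are close together. Such regions exchange facilities through *buffers*. Buffers need extra facilities, but they arise only when there are many fractional vertices. We can therefore pay for them by closing a tiny random fraction of the facilities that are not currently required.

**Related Work.** Constant-loss online rounding is known for uniform metrics [4], weighted stars [1], HSTs [2, 7] and the line (see [8]). Coester and Cosson [8] give polynomial-time rounding on HSTs and the line by first making masses multiples of a common unit. The dynamic embedding of [5] replaces the dependence on $n$ by a dependence on $k$ and $\Delta$. We know of no earlier bound for general metrics that is independent of $n$ and $k$ and polylogarithmic in $\Delta$.

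Without moving costs, connection costs can be rounded with constant loss; see Hebbar et al. [11]. Buchbinder, Levin and Yang [6] round fractional $k$-median solutions online with an $O(\log\Delta)$ loss in recourse. They count changed centers rather than distance, and they open $O(k)$ centers. Competitive ratios for clustering with movement and for $k$-server are studied in [9, 13]. Our comparison is instead with an arbitrary given fractional solution.

We borrow two tools and prove the versions we need. One is ball carving with exponential radii [3], used online in [12]. The other is the rebalancing of configurations on an HST [2, 8].

## 2 Preliminaries and Our Results

All nonzero distances lie in $[1,\Delta]$. After rounding up, we assume $\Delta=2^L$ for an integer $L\ge1$. For $g\in\mathbb R^V$ we write $|g|=\sum_v g_v$. Running times count arithmetic operations and draws from standard distributions.

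**Definition 1.** *The fractional placements are $\mathcal{FP}=\{y\in[0,1]^V:|y|=k\}$. The fractional connection cost of $R$ is $f_R(y)=\sum_{j\in R}f_j(y)$, where*
$$f_j(y)=\min\Big\{\sum_i a_i\,d(i,j):\ 0\le a\le y,\ |a|=1\Big\}.$$

Our intermediate solutions have varying mass. We therefore add a *depot* $\circ$ at distance $\Delta$ from every vertex.

**Definition 2.** *For $g\in\mathbb R^V$, let $\|g\|$ be the minimum cost of a flow on $V\cup\{\circ\}$ with net inflow $g_v$ at each $v\in V$. The fractional moving cost from $y$ to $y'$ is $\|y'-y\|$.*

This is a norm, and $M(F,F')=\|\mathbf 1_{F'}-\mathbf 1_F\|$. Some optimal flow ships directly from sources to sinks, and it can be taken integral when $g$ is integral. Moreover,
$$\|g\|\le\Delta\|g\|_1,\qquad \|g\|_1\le2\|g\|,\qquad \Delta\cdot\Big|\sum_v g_v\Big|\le\|g\|. \tag{1}$$

Throughout, the input sequence is fixed independently of the algorithm's coins, and $y^0=\mathbf 1_{F_0}$ for a given $k$-set $F_0$. We let $\Lambda=c\log^2\Delta$ for a sufficiently large absolute constant $c$.

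**Theorem 1.** *There is a randomized online algorithm that, given $y^1,\dots,y^T\in\mathcal{FP}$, outputs $k$-sets $F_1,\dots,F_T$ such that*

1. $\mathbb E[C_R(F_t)]\le4\Lambda\, f_R(y^t)$ *for all $t$ and all $R\subseteq V$;*
2. $\mathbb E\big[\sum_t M(F_{t-1},F_t)\big]\le2\Lambda\sum_t\|y^t-y^{t-1}\|$.

*If additive errors $\varepsilon|R|$ and $\varepsilon$ are allowed in the two items, it can be implemented in expected time polynomial in $n,T,\Delta$ and $1/\varepsilon$.*

Say that $g'$ *covers* $g$ if $g'_v\ge1$ whenever $g_v\ge1$. Theorem 1 is derived from the following statement.

**Theorem 2.** *There is a randomized online algorithm that, given nonnegative vectors $y^1,\dots,y^T$ of mass $k$, outputs $k$-sets $F_t$ such that $\mathbf 1_{F_t}$ covers $y^t$ and*
$$\mathbb E\Big[\sum_t M(F_{t-1},F_t)\Big]\le\Lambda\sum_t\|y^t-y^{t-1}\|.$$
*Its expected running time is polynomial in $n$, $T$ and $\Delta$.*

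Applying these theorems to the output of a fractional online algorithm gives the following.

**Corollary 1.** *Against oblivious adversaries, and from $k$ distinct starting positions:*

1. *For every $\gamma\ge0$, any fractional learner for Problem 1 can be made integral while multiplying its expected total cost by $O(\log^2\Delta)$. Its guarantees against static or moving benchmarks transfer with this factor.*
2. *A $\rho$-competitive fractional $k$-server algorithm yields an $O(\rho\log^2\Delta)$-competitive randomized one on the same metric.*

## 3 Overview of our approach

Set
$$\eta=\frac1{8\Delta},\qquad m=\frac{8}{\eta^{3}}=4096\,\Delta^3 .$$

### 3.1 Lazy Placements

A *fill* of $\hat y\in\mathcal{FP}$ at a vertex $r$ with $\hat y_r<1$ moves amounts $\varphi_u\in[0,\hat y_u]$ from vertices $u\ne r$ to $r$, where $\sum_u\varphi_u=1-\hat y_r$. Its cost is $\sum_u\varphi_u d(u,r)$.

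**Lemma 1.** *Let $g^0=\mathbf 1_{F_0},g^1,\dots$ be nonnegative vectors of mass at most $k$, arriving online. Starting from $g^0$, and using at most $k$ fills per round, one can maintain $\hat y\in\mathcal{FP}$ that covers $g^t$ after round $t$. The total cost is at most $\sum_t\|g^t-g^{t-1}\|$. If all $g^t$ are integral, so is $\hat y$.*

### 3.2 From Fractional to Granular to Integral

Call $x$ *granular* if $x\in\{0,\frac1m,\dots,1\}^V$ and $|x|\le k$.

**Theorem 3.** *Given a sequence of fills of $\hat y$, starting at $\mathbf 1_{F_0}$, one can maintain online a random granular $x$ that starts at $\mathbf 1_{F_0}$ and covers $\hat y$. Its expected moving cost is $O(1)$ times the cost of the fills.*

**Theorem 4.** *Given a sequence of granular vectors $x$, starting at $\mathbf 1_{F_0}$, one can maintain online a random $Y\in\mathbb Z_{\ge0}^V$ with $|Y|\le k$ that starts at $\mathbf 1_{F_0}$ and covers $x$. Its expected moving cost is $O(\log^2\Delta)$ times that of $x$.*

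### 3.3 Overall Rounding Algorithm

**Algorithm 1.** On receiving $y^t$:

1. Update $\hat y$ by applying Lemma 1 to $y^t$.
2. Update $x$ after each fill, by Theorem 3.
3. Update $Y$ after each change of $x$, by Theorem 4.
4. Obtain $F_t$ by applying a second instance of Lemma 1 to $Y$.

Steps 2 and 3 use independent coins. Covering is transitive and the losses multiply, which gives Theorem 2. Theorem 1 follows by inserting virtual requests at clients that are served too expensively. The proofs are in Appendix A.

## 4 Granular Placements at Constant Loss

Let $z=1-\hat y$ be the missing mass, and let $\mu=(1+\eta)m$. A *layer* is the following particle system.

- Initially each vertex $v$ receives an independent $\mathrm{Poisson}(\mu z_v)$ number of particles.
- During a fill at $r$, each particle at $r$ independently jumps to $u$ with probability $\varphi_u/z_r$.

By Poisson splitting, at any fixed time the particle counts $K_v$ are independent $\mathrm{Poisson}(\mu z_v)$ variables.

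Let $A=\{v:\hat y_v\ge3\eta\}$ be the set of *active* vertices. Put $m$ tokens on each active vertex, and let each particle remove one token from its vertex if any remain. One layer leaves the token vector
$$\tau_v=(m-K_v)^+\cdot\mathbf 1[v\in A].$$

**Lemma 2.** *The expected moving cost of $\tau/m$ is $O(1)$ times the cost of the fills.*

A layer *fails* at a given time if $|\tau|>mk$.

**Lemma 3.** *At any fixed time, a layer fails with probability at most $\eta$.*

To handle failures, take independent layers $1,2,\dots$. Fix an order of all particles, layer by layer.

**Algorithm 2.** After each fill:

1. Start afresh with $m$ tokens on each active vertex.
2. Let the particles remove tokens in order. Stop at the shortest prefix that contains all of layer 1 and leaves at most $mk$ tokens.
3. Let $x_v$ be the number of tokens left at $v$, divided by $m$.

The proofs of Lemmas 2 and 3 and of Theorem 3 are in Appendix B.

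## 5 Rounding with Buffers

We now describe the algorithm behind Theorem 4. Using an optimal direct flow, split each change of $x$ into *steps*. A step moves mass $1/m$ from $a$ to $b$, for distinct $a,b\in V\cup\{\circ\}$, and costs $d(a,b)/m\ge1/m$. All intermediate vectors are granular.

Let $N$ denote the current number of vertices with $0<x_v<1$. Set
$$Q=8\Delta,\qquad B=256\,L\,m^3\Delta^3,\qquad \lambda=\ln(2B\Delta)=O(\log\Delta).$$

**Epochs.** An epoch begins by *registering* the currently fractional vertices, in a fixed order. Each step registers those of its endpoints in $V$ that are new. The epoch ends after its $s$-th step if $s\ge m\Delta N$. Thus the epochs and the registration order depend only on the input, and unregistered vertices have integral mass.

**Classes.** In each epoch we build nested partitions of the registered vertices. Level $L+1$ has a single class, and level $0$ consists of singletons. For $j=L,\dots,1$, each class $C$ of level $j+1$ is split as follows.

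- A vertex $c\in C$ is *crowded* if at least $B$ earlier vertices of $C$ lie within distance $2^{j+2}$ of it. Otherwise it is *sparse*.
- A sparse vertex gets radius $2^j(1+\min\{1,E/\lambda\})$, where $E$ is a fresh $\mathrm{Exp}(1)$ variable.
- All crowded vertices share one radius, drawn independently for this level and uniformly from $[2^j,2^{j+1}]$.
- For $v\in C$, find the earliest $c\in C$ whose closed ball contains $v$. Label $v$ with $c$ if $c$ is sparse, and with $\bot$ otherwise.

Vertices of $C$ with equal labels form a class of level $j$. Every vertex lies in its own ball, so its labels are determined when it is registered.

A class labelled $\bot$ is *dense*. All other classes, including those of levels $0$ and $L+1$, are *bounded*. A bounded class of level $j$ has diameter at most $2^{j+2}$.

**Lemma 4.** *For distinct vertices $a,b$ registered in an epoch, let $i(a,b)$ be the highest level at which their classes differ. Then $\mathbb E[2^{i(a,b)}]=O(\log^2\Delta)\cdot d(a,b)$.*

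**The tree.** The tree has a node for each bounded class, and its root is the class of level $L+1$. The depot is an extra leaf below the root.

Suppose a new vertex $v$ creates a bounded class $C'$ of level $j-1$ inside the level-$j$ class $C$.

- If $C$ is bounded, it is the parent of $C'$.
- If $C$ is dense and has a *buffer* located within distance $2^{j+4}$ of $v$, the node of one such buffer is the parent of $C'$.
- Otherwise we create a buffer of $C$, located at $v$, and its node is the parent of $C'$.

A buffer of $C$ consists of a node of level $j$ and a leaf below it. The parent of this node is the lowest bounded class containing $C$ above level $j$.

All leaves have level $0$, and levels strictly increase towards the root. Every bounded class containing $v$ is an ancestor of the leaf $v$. Any two leaves below a level-$j$ node are located within distance $64\cdot2^j$ of each other. For a buffer node, this holds because all its leaves are within $2^{j+4}+2^{j+1}$ of the buffer.

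**Masses and copies.** The leaf $v$ has mass $x_v$. A buffer leaf has a mass called its *stock*, initially $Q$. The depot has whatever mass makes the total zero. Let $w(u)$ be the total mass below node $u$.

We maintain $m$ integer vectors $X^1,\dots,X^m$ on the leaves, called *copies*, whose average is $w$. We keep them *balanced*:
$$X^p(u)\in\{\lfloor w(u)\rfloor,\lceil w(u)\rceil\}\qquad\text{for all copies $p$ and nodes $u$}.$$

Moving the same integer amount between two leaves, in $w$ and in every copy, preserves balance. So does adding a leaf of integer mass and adjusting the depot. Fractional moves are handled by the next lemma.

**Lemma 5.** *Let leaves $a,b$ have a common ancestor of level $\ell$. There is an operation $\mathrm{Shift}(a,b)$ that moves mass $1/m$ from $a$ to $b$ and restores balance, at average cost $O(2^\ell/m)$ per copy.*

**Algorithm 3.** For a step from $a$ to $b$:

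1. Register the new endpoints.
2. If an endpoint is the depot, or the common class of $a,b$ at level $i(a,b)+1$ is bounded, run $\mathrm{Shift}(a,b)$.
3. Otherwise, take the highest bounded class of level at most $i(a,b)$ that contains $a$. Its parent is a buffer node of level at most $i(a,b)+1$. Let $\alpha$ be that buffer's leaf, and define $\beta$ likewise for $b$. Run $\mathrm{Shift}(a,\alpha)$ and $\mathrm{Shift}(\beta,b)$. With probability $1/m$, also move one whole unit from $\alpha$ to $\beta$.
4. If a stock differs from $Q$ by more than $Q/2$, exchange whole units with the depot until it differs by less than $1$.
5. If the epoch ends, discard the tree and build a new one with balanced copies.

In item 5, balanced copies can be computed by starting from the integer parts of the masses and shifting the remainder from the depot. Only the final state is used.

Choose one index $p\in\{1,\dots,m\}$ uniformly at the outset. Let $X_v$ be the number of units that copy $p$ has at location $v$, including buffers. For unregistered $v$, set $X_v=x_v$. Then $X\ge\lfloor x\rfloor$.

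Let $\sigma$ be $2Q$ times the number of buffers. It bounds both the total stock and the number of units that any copy holds in buffers. Balance at the depot gives $|X|\le k+\sigma$.

**Lemma 6.** *With $\nu$ registered vertices there are at most $L\nu/B$ buffers. After every step, both before and after a rebuild, $\sigma\le N/(m^2\Delta)$.*

**Lemma 7.** *The expected moving cost of $X$ is $O(\log^2\Delta)$ times that of $x$.*

**Returning to $k$ facilities.** Let $D=(|X|-k)^+$, and let
$$S=\{(v,i):1\le i\le X_v-\lfloor x_v\rfloor\}$$
be the set of *spare* units. Give every pair $(v,i)$ a fixed independent uniform priority. We obtain $Y$ from $X$ by deleting the $D$ spare units of smallest priority.

Appendix C proves Lemmas 4–7. It then shows that this deletion is possible and costs only a constant factor, which proves Theorem 4.

## 6 Conclusion

The loss of online rounding with exactly $k$ facilities is $O(\log^2\Delta)$, whatever the numbers of vertices and facilities. Tree-embedding distortion is therefore not the true price of rounding.

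**Limitations:** We do not settle whether constant loss is possible on all metrics, and we prove no lower bound. The moving-cost guarantee concerns the whole sequence rather than each round. The adversary is oblivious, and the running time is polynomial in $\Delta$ rather than $\log\Delta$. For $\log\Delta\gg\sqrt{\log n}$, the $O(\log n)$ bound remains better.

## Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Suppose $g^t_r\ge1>\hat y_r$. Take an optimal direct flow for $g^t-\hat y$. Since $|g^t|\le k$, the depot is not a source. Hence $r$ receives at least $1-\hat y_r$ from vertices $u$ with $\hat y_u>g^t_u$.

Execute exactly $1-\hat y_r$ of this inflow. This is a fill, and it decreases $\|g^t-\hat y\|$ by at least its cost. Its sources have $g^t_u<1$, so it never drains a vertex that must be covered. At most $k$ fills are therefore needed.

The potential $\|g^t-\hat y\|$ starts at zero and rises by at most $\|g^t-g^{t-1}\|$ when $g^t$ arrives. This bounds the total cost. For integral inputs, use integral flows and execute one whole unit. ∎

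### A.2 Proof of Theorem 2

Apply Lemma 1 and Theorem 3. Then condition on the coins of Algorithm 2, and apply Theorem 4 and Lemma 1. This gives the covering property and the cost bound.

For the running time, there are at most $kT$ fills, and each produces at most $mn$ steps. A layer can be sampled from its current Poisson law when it is first needed. By Lemma 3, the expected number of layers ever used is $O(kT)$. The proof of Lemma 5 shows that each Shift takes $O(\Delta)$ exchanges. All other operations are polynomial. ∎

### A.3 Proof of Theorem 1

For a client $j$, let $a$ attain $f_j(y^t)$. Then $a_j=y^t_j$. So $y^{t,j}=y^t-a+\mathbf 1_{\{j\}}$ lies in $\mathcal{FP}$, has mass $1$ at $j$, and satisfies $\|y^{t,j}-y^t\|\le f_j(y^t)$.

In round $t$, feed $y^t$ to Algorithm 1, and let $F$ denote its current output. While some $j$ satisfies
$$\mathbb E[d(j,F)]>4\Lambda f_j(y^t),$$
make a *detour*: feed $y^{t,j}$ and then $y^t$ again. When no such $j$ remains, output $F_t=F$. The tests involve only expectations, so the extended input does not depend on the algorithm's coins.

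At any point, let $W$ be the moving cost of the original input so far, and let $H$ be the sum of $f_j(y^t)$ over the detours so far. The extended input has moving cost at most $W+2H$. A detour forces a facility to $j$, at expected cost more than $4\Lambda f_j(y^t)$. By Theorem 2,
$$4\Lambda H\le\Lambda(W+2H),\qquad\text{so}\qquad H\le W/2 .$$
The expected moving cost is thus at most $2\Lambda W$.

A client with $f_j(y^t)=0$ lies in $F$ and triggers no detour. Each round therefore has finitely many detours, and item 1 holds when it ends.

For the efficient version, estimate each expectation within $\varepsilon/4$ by fresh, independent simulations of Algorithm 1. Make a detour when the estimate exceeds $4\Lambda f_j(y^t)+\varepsilon/2$.

If all estimates are accurate, each client ends with expected cost at most $4\Lambda f_j(y^t)+3\varepsilon/4$. The argument above again gives $H\le W/2$, and it bounds the number of detours by $4\Lambda W/\varepsilon\le4\Lambda k\Delta T/\varepsilon$. Impose this number as a cap.

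By Hoeffding's inequality, polynomially many simulations make all estimates accurate except with probability $\varepsilon/(4k\Delta T)$. On the exceptional event, each client pays at most $\Delta$ and the total moving cost is at most $k\Delta T$. This gives the stated additive errors. ∎

## B Proofs of Section 4

Let $Z$ be the total mass moved by the fills. It is at most their total cost.

We first record a bound for active vertices. If $v$ is active, then $\mathbb E K_v\le(1+\eta)(1-3\eta)m\le(1-2\eta)m$. Using $(t-a)^+\le t^2/(4a)$ for $a>0$,
$$\mathbb E(K_v-m)^+\le\frac{\mu z_v}{8\eta m}\le\frac{\eta m z_v}{2}. \tag{2}$$

### B.1 Proof of Lemma 2

Write $\tau_v=m-K_v+e_v$. Here $e_v=(K_v-m)^+$ if $v$ is active, and $e_v=K_v-m$ otherwise. The expected moving cost of $K$ is at most $\mu$ times the cost of the fills. By (1), it suffices to show that the expected total $\ell_1$-variation of $e$ is $O(\eta mZ)$.

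Divide the history of $v$ into *lives*, each ending with a fill at $v$ or with the end of the input. Consider a life that starts with $z_v=K_v=0$. Both quantities only increase before the closing fill. Let $z^{\rm end}$ and $K^{\rm end}$ be their last values before it.

*Case 1: $v$ stays active.* The variation of $e_v$ is at most $2(K^{\rm end}-m)^+$. By (2), its expectation is at most $\eta m z^{\rm end}$.

*Case 2: $v$ becomes inactive.* Let $K^*$ be its count just after this happens. The variation of $e_v$ is at most
$$2(m-K^*)^++2(K^{\rm end}-m)^+ .$$
Both counts are Poisson, with means in $[(1-3\eta)m,(1+\eta)m]$ and standard deviations at most $\sqrt{2m}\le\eta m$. The expected variation is therefore at most $12\eta m\le24\eta m z^{\rm end}$.

The values $z^{\rm end}$ of these lives sum to $Z$.

It remains to consider the first life of an initially empty vertex. There $e_v$ is constant until a fill of mass $1$, which changes it by $\mathbb E|K_v-m|\le2\eta m$ in expectation.

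In total, the expected variation of $e$ is at most $26\eta mZ$. ∎

### B.2 Proof of Lemma 3

Failure means that $G=\sum_{v\in A}\min(K_v,m)$ is less than $m(|A|-k)$. This is impossible if $|A|\le k$.

Otherwise, $\zeta=\sum_{v\in A}z_v\ge|A|-k\ge1$. By (2), $\mathbb EG\ge(1+\eta/2)m\zeta$. Truncation does not increase variance, so $\mathrm{Var}\,G\le2m\zeta$. Chebyshev's inequality gives
$$\Pr[G<m\zeta]\le\frac{8}{\eta^2m\zeta}\le\eta.\qquad∎$$

### B.3 Proof of Theorem 3

Almost surely some layer succeeds on its own, so Algorithm 2 stops. Its output is granular and is initially $\mathbf 1_{F_0}$. If $\hat y_v=1$, no layer has a particle at $v$, so $x_v=1$.

Consider a fill at $r$ that changes $A$ to $A'$ and $x$ to $x'$. Let $\mathcal E$ be the event that layer 1 fails just before or just after it. Then $\Pr[\mathcal E]\le2\eta$. Outside $\mathcal E$, the movement is that of $\tau/m$, which Lemma 2 bounds. We now bound the movement on $\mathcal E$.

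Let $P$ be the shorter of the two stopping prefixes, and let $J$ be the number of its particles that jump. The token vectors left by $P$ before and after the fill differ in $\ell_1$ by at most
$$\delta=2J+m|A\triangle A'| .$$
One of these two vectors has at most $mk$ tokens, so the other has at most $mk+\delta$. If the other stopping prefix is strictly longer, it leaves exactly $mk$ tokens. Extending $P$ to it therefore removes at most $\delta$ tokens. Hence $\|x'-x\|\le2\Delta\delta/m$.

Let $J_\ell$ count the jumps in layer $\ell$, so $\mathbb EJ_\ell=\mu z_r$.

For layer 1, classify the particles by their positions before and after the fill. The resulting counts are independent. The variable $J_1$ is increasing in these counts, and $\mathcal E$ is a decreasing event. Harris's inequality gives $\mathbb E[J_1\mathbf 1_{\mathcal E}]\le2\eta\mu z_r$.

The prefix $P$ reaches layer $\ell\ge2$ only if each earlier layer fails on its own before the fill. This event has probability at most $\eta^{\ell-1}$ and is independent of $J_\ell$. Summing over the layers,
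$$\mathbb E[\delta\mathbf 1_{\mathcal E}]\le8\eta\mu z_r+2\eta m|A\triangle A'| .$$

Each activation is a fill of mass at least $1/2$. Each deactivation follows a loss of mass at least $1/2$ during the current life. Thus $\sum|A\triangle A'|\le4Z$ over all fills. The total expected movement on the events $\mathcal E$ is $O(\Delta\eta Z)=O(Z)$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 4

Fix $1\le j\le L$ and condition on the radii of all higher levels. Suppose $a$ and $b$ share the level-$(j+1)$ class $C$. The conditioning fixes $C$ for the entire epoch, and also which of its vertices are sparse. Write $\delta=d(a,b)/2^j$.

Let $c(a)$ be the earliest *sparse* vertex of $C$ whose ball contains $a$, if there is one. Define $c(b)$ likewise.

At most $B$ sparse vertices lie within $2^{j+1}$ of $a$, since the last of any $B+1$ such vertices would be crowded. So at most $2B$ sparse balls can meet $\{a,b\}$. For each of them, the memorylessness of the exponential distribution gives
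$$\Pr[\text{it contains exactly one of }a,b]\le\lambda\delta\cdot\Pr[\text{it meets }\{a,b\}]+e^{-\lambda},$$
where the last term accounts for the truncation of the radius.

If the first sparse ball meeting $\{a,b\}$ contains both points, then $c(a)=c(b)$. Summing over which ball is first, and using independence,
$$\Pr[c(a)\ne c(b)]\le\lambda\delta+2Be^{-\lambda}=\lambda\delta+1/\Delta\le(\lambda+1)\delta .$$

If neither $c(a)$ nor $c(b)$ exists, both labels are $\bot$.

If $c(a)=c(b)=c$, let $U$ be the set of crowded vertices of $C$ that precede $c$. The labels differ only if $U$ is nonempty and the shared radius lies between $d(a,U)$ and $d(b,U)$. That radius is independent of $c$, so this has probability at most $\delta$.

Hence $\Pr[i(a,b)=j]\le(\lambda+2)\,d(a,b)/2^j$, and
$$\mathbb E[2^{i(a,b)}]\le1+L(\lambda+2)\,d(a,b).\qquad∎$$

### C.2 Proof of Lemma 5

Move one unit from $a$ to $b$ in copy 1. This costs $O(2^\ell)$ and makes the average equal to the new $w$. Define
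$$I(u)=\sum_p\mathrm{dist}\big(X^p(u),[\lfloor w(u)\rfloor,\lceil w(u)\rceil]\big),\qquad \Psi=\sum_{u\ne\text{root}}2^{\mathrm{lev}(\mathrm{parent}(u))}I(u).$$

Only the nodes on the $a$–$b$ path strictly below its top have changed. At such a node, applying the change to a suitably chosen copy would have preserved balance, so $I(u)\le2$. Thus $\Psi\le8\cdot2^\ell$.

While $\Psi>0$, perform the following exchange.

1. Choose an unbalanced node $u$ with a balanced parent. One exists because the root is always balanced.
2. Let copies $p$ and $q$ maximize and minimize the value at $u$. Then $X^p(u)\ge X^q(u)+2$. Since the parent is balanced, some sibling $u'$ has $X^p(u')<X^q(u')$.
3. Descend from $u$ to a leaf through nodes with $X^p>X^q$. Descend from $u'$ to a leaf through nodes with $X^p<X^q$.
4. Move one unit from the first leaf to the second in copy $p$, and one unit the other way in copy $q$.

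The average is unchanged. At each affected node, a unit passes from a larger integer to a smaller one, so $I$ does not increase, by convexity. At $u$ it drops by at least $1$.

If the parent of $u$ has level $j$, the exchange costs at most $128\cdot2^j$ and lowers $\Psi$ by at least $2^j$. The total cost over all $m$ copies is therefore $O(2^\ell)$. Intermediate negative entries do not matter, since only the final balanced state is used. ∎

### C.3 Proof of Lemma 6

A vertex in a dense class of level $j$ lies within $2^{j+1}$ of a crowded vertex. Hence at least $B$ registered vertices of its level-$(j+1)$ class lie within $2^{j+3}$ of it.

Buffers of one dense class are more than $2^{j+4}$ apart, so their sets of $B$ vertices are disjoint. Different dense classes of level $j$ lie in different classes of level $j+1$. Each level therefore has at most $\nu/B$ buffers.

Now consider the state after step $s$ of an epoch. Each step changes $N$ by at most $2$, and the epoch did not end at the previous step. So $s\le m\Delta(N+2)$. The epoch began with at most $N+2s$ fractional vertices. Therefore
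$$\nu\le N+4s\le8m\Delta(N+1).$$
This also holds just after a rebuild, when $\nu=N$.

If there is no buffer, then $\sigma=0$. Otherwise $\nu\ge B>8m\Delta$, so $N\ge1$ and $\nu\le16m\Delta N$. Then
$$\sigma\le\frac{2QL\cdot16m\Delta N}{B}=\frac N{m^2\Delta}.\qquad∎$$

### C.4 Proof of Lemma 7

Every step costs the input at least $1/m$. We bound the four sources of movement of $X$.

*Shifts and transfers.* A step involving the depot costs $O(\Delta/m)$, by Lemma 5. For any other step, let $i=i(a,b)$. Each Shift has a common ancestor of level at most $i+1$. In item 3 of Algorithm 3 we also have $d(\alpha,\beta)\le d(a,b)+O(2^i)$. So the expected cost of the step is $O(\mathbb E[2^i]+d(a,b))/m$. By Lemma 4, this is $O(\log^2\Delta)\cdot d(a,b)/m$.

*Restocking.* In item 3, if $\alpha\ne\beta$, each of the two stocks changes by $\pm(1/m-\xi)$, where $\xi$ is a fresh $\mathrm{Bernoulli}(1/m)$ variable. If $\alpha=\beta$, the stock is unchanged. Hence the potential $\sum_{\text{buffers}}(\text{stock}-Q)^2$ rises by at most $2/m$ per step in expectation.

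One restocking moves at most $Q$ units, at cost at most $\Delta Q=Q^2/8$. It lowers the potential by at least $Q^2/4-1\ge Q^2/8$. The expected restocking cost is therefore at most $2/m$ per step.

*Rebuilds.* A rebuild changes $X$ only by at most one unit at each fractional vertex, and by the contents of the old and new buffers. By Lemma 6, its cost is at most $3\Delta N\le3s/m$, where $s$ is the length of the epoch that just ended.

*New buffers.* In an epoch with $\nu$ registered vertices, stocking new buffers costs at most $\Delta QL\nu/B\le\nu/m$. An epoch starts with at most as many registered vertices as the previous epoch had steps, and the first starts with none. So the values of $\nu$ sum to at most three times the number of steps. ∎

### C.5 Proof of Theorem 4

Each fractional vertex has mass at least $1/m$, so at most $k-N/m$ vertices have $x_v=1$. If $D>0$, it follows that $|S|\ge D+N/m$. Thus $Y$ is well defined, covers $x$, and has mass at most $k$. Since $D\le\sigma$, Lemma 6 also gives
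$$D\le\frac{|S|}{m\Delta}. \tag{3}$$

Consider a step, together with any rebuild, that changes $(X,S,D)$ to $(X',S',D')$. Let $U$ and $U'$ be the deleted sets, and let $D_0=\min(D,D')$. For a set $S_1$ of pairs, let $\mathrm{low}(S_1)$ be its $D_0$ elements of smallest priority. Then
$$|U\triangle U'|\le|D-D'|+|\mathrm{low}(S)\triangle\mathrm{low}(S')| .$$

The last term vanishes if $D_0=0$, so assume $D_0>0$. Every element of $\mathrm{low}(S\cup S')$ that lies in $S$ belongs to $\mathrm{low}(S)$. By (3),
$$\mathbb E\,|\mathrm{low}(S)\triangle\mathrm{low}(S\cup S')|=\frac{2D_0\,|S'\setminus S|}{|S\cup S'|}\le\frac{2|S'\setminus S|}{m\Delta},$$
where the expectation is over the priorities. The same bound holds with $S$ and $S'$ exchanged.

A step changes $\lfloor x\rfloor$ at no more than two vertices. By (1),
$$|S\triangle S'|\le2\|X'-X\|+2\qquad\text{and}\qquad\Delta|D-D'|\le\|X'-X\| .$$

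Combining these bounds,
$$\mathbb E\|Y'-Y\|\le\|X'-X\|+\Delta\,\mathbb E|U\triangle U'|\le3\|X'-X\|+\frac4m .$$
Summing over the steps and applying Lemma 7 completes the proof. ∎
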